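# Treedepth Determines the Size of Guaranteed Explanations in Merlin-Arthur Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The precision guarantee for Merlin-Arthur classifiers depends on the Asymmetric Feature Correlation (AFC) of the data, which can be huge and is hard to estimate. We ask how large a feature must be before completeness and soundness certify it without reference to the AFC. If both classes are Markov random fields on a graph $G$, with interactions of any strength, the answer is the treedepth $\mathrm{td}(G)$. A Merlin who sends $k$ coordinates can be turned into a selector of at most $k\cdot\mathrm{td}(G)$ coordinates that satisfies the original bound with the AFC replaced by 1. Conversely, *every* graph carries data on which a single coordinate achieves almost perfect completeness and soundness, while no feature smaller than a constant fraction of $\mathrm{td}(G)$ gives appreciable evidence for the positive class. For Markov chains and grids with $d$ coordinates, the optimal sizes are $\Theta(k\log(2d/k))$ and $\Theta(\sqrt{kd})$.

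## 1 Introduction

An explanation helps an auditor only if it is both short and reliable. Wäldchen et al. (2024) obtain reliability from a game. A cooperative prover, Merlin, shows a small part of the input to a classifier, Arthur. An adversarial prover, Morgana, shows parts that are meant to mislead him. If Merlin usually succeeds (completeness) and Morgana usually fails (soundness), then Merlin's features predict the class with high precision.

This conclusion needs the *Asymmetric Feature Correlation* $\kappa$ of the data to be small, because the soundness error is multiplied by $\kappa$ in the bound. A few data points of the wrong class may contain a great many of Merlin's features. They hardly affect soundness, yet they make each feature uninformative. The authors assume $\kappa=O(1)$ and note that they cannot verify this.

The obstruction disappears if the whole data point serves as the feature, since a successful classifier shows that the data point nearly determines the class. This suggests a question: *how small can a feature be and still be certified by completeness and soundness alone?* We answer it up to a constant factor for every dependency graph.

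### 1.1 Related Work

Chang et al. (2019) analyse a related game for independent features and optimal players. Wäldchen et al. (2024) remove both restrictions at the price of the AFC, which they bound by the number of features per data point. For features of fixed size $k$, the resulting guarantee needs a soundness error of order $d^{-k}$. Wäldchen (2023) shows that exploiting a large AFC optimally is hard in the worst case, and points out that this does not yet give a precision bound. Turan et al. (2025) play the game on concept encodings and retain the assumption of bounded AFC.

Our question is a multiplicative relative of *bounded indistinguishability* (Bogdanov et al., 2016, 2022), which asks what tests can separate two distributions with identical small marginals. For Bayesian networks, Daskalakis and Pan (2017) trace a global Hellinger distance to one small marginal, with a loss that grows with the dimension. We need a large likelihood ratio on almost every data point, with no such loss.

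Our lower bound uses several known ideas: secret sharing over intersecting set systems (Ito et al., 1987; Beaver and Wool, 1998), brambles and their hitting sets (Seymour and Thomas, 1993; Reed, 1997), cut improvement by flows (Andersen and Lang, 2008), and vertex cuts obtained from embeddings into the line (Feige et al., 2008). It also passes through average-case search in graphs, for which see Szyfelbein (2026). We prove the fact about search that we need, Lemma B.4, without claiming it as new.

### 1.2 Contribution

1. We prove a precision bound without the AFC for features of size $k\cdot\mathrm{td}(G)$ (Theorem 2.3). It assumes no mixing, positivity or weak dependence.
2. We prove that size $\Omega(\mathrm{td}(G))$ is necessary on every graph, even for $k=1$ and an optimal Morgana (Theorem 2.4). This is our main result.
3. We determine the dependence on $k$ for sequences and images (Corollary 3.1).

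## 2 Theoretical Framework

A data point is a vector $x=(x_v)_{v\in V}$ over finite alphabets, where $|V|=d$. A *feature* is a partial vector $z=x_S$ of *size* $|S|$. We write $z\subseteq y$ if $y_S=z$, and $P(z)=P[z\subseteq y]$ for $y\sim P$.

A *data space* consists of a random class $c\in\{-1,1\}$ with probabilities $q_{\pm1}>0$ and class distributions $\mathcal D_{\pm1}$. Its imbalance is $B=\max_l q_l/q_{-l}$. Unlike Wäldchen et al. (2024), we allow the supports of the two classes to overlap.

A *selector* $M$ maps each $x$ to a feature $M(x)\subseteq x$. Arthur is a map $A$ from features to $\{-1,0,1\}$, where $0$ means abstention. The *average precision* of $M$ is
$$\mathrm{Pr}(M)=\sum_{l}q_l\,\mathbb E_{x\sim\mathcal D_l}\left[\frac{q_l\mathcal D_l(M(x))}{q_l\mathcal D_l(M(x))+q_{-l}\mathcal D_{-l}(M(x))}\right].$$

Merlin $M$ and Morgana $\widehat M$ have *completeness error* $\epsilon_c$ and *soundness error* $\epsilon_s$ if, for both $l$,
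$$\mathcal D_l[A(M(x))=l]\ge1-\epsilon_c,\qquad \mathcal D_{-l}[A(\widehat M(x))=l]\le\epsilon_s .$$
Let $F_l=\{M(x):\mathcal D_l(x)>0,\ A(M(x))=l\}$, and let $F_l^*$ be the set of data points that contain a member of $F_l$. The *relative success rate* is
$$\alpha=\min_l\frac{\mathcal D_{-l}[A(\widehat M(x))=l\mid F_l^*]}{\mathcal D_{l}[A(M(x))=l\mid F_l^*]},$$
where the numerator is read as 1 if $\mathcal D_{-l}(F_l^*)=0$. An optimal Morgana has $\alpha\ge1$.

### 2.1 Markov Data and Treedepth

**Definition 2.1 (Markov data).** A distribution is *Markov* on a graph $G=(V,E)$ if, for every $U\subseteq V$, the restrictions of $x$ to the components of $G-U$ are independent given $x_U$. It is *pairwise* if it is proportional to $\prod_v\psi_v(x_v)\prod_{uv\in E}\psi_{uv}(x_u,x_v)$ with nonnegative potentials.

Pairwise distributions are Markov. On the complete graph, every distribution is Markov.

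**Definition 2.2 (Treedepth).** An *elimination forest* of $G$ is built by choosing a root in each component, deleting it, and attaching below it an elimination forest of what remains of that component. Roots have depth 1. The *treedepth* $\mathrm{td}(G)$ is the smallest possible maximum depth.

Given a forest, the *closure* $\overline S$ consists of $S$ and all ancestors of its elements. A set, or a feature on it, is *closed* if $S=\overline S$. For an optimal forest, $|\overline S|\le|S|\cdot\mathrm{td}(G)$.

### 2.2 A Guarantee Without the AFC

Merlin's own feature cannot be certified, even on the edgeless graph. Let all coordinates be independent copies of the class, each flipped with probability $\epsilon$. Arthur answers with the first coordinate if he sees it. Merlin sends it together with a coordinate that disagrees, if there is one. Both errors are $\epsilon$, but for balanced classes the precision tends to $1/2$ as $d$ grows.

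We therefore select again, inside the closure. Fix an elimination forest. If $M(x)=x_S$ and $A(M(x))=l\ne0$, let $M^\sharp(x)=x_U$, where $U$ minimises $\mathcal D_{-l}(x_U)/\mathcal D_l(x_U)$ over closed $U\subseteq\overline S$ with $\mathcal D_l(x_U)>0$. If Arthur abstains, $M^\sharp(x)$ is empty.

**Theorem 2.3.** Let both classes be Markov on $G$. Let $A,M,\widehat M$ have errors $\epsilon_c<1$ and $\epsilon_s$, and relative success rate $\alpha>0$. Then
$$\mathrm{Pr}(M^\sharp)\ \ge\ 1-\epsilon_c-\frac{\alpha^{-1}\epsilon_s}{1-\epsilon_c+\alpha^{-1}B^{-1}\epsilon_s}.$$
If Merlin's features have size at most $k$ and the forest is optimal, then those of $M^\sharp$ have size at most $k\cdot\mathrm{td}(G)$.

The proof is in Appendix B.1. The right-hand side is the bound of Wäldchen et al. (2024) with $\kappa=1$. The region $\overline S$ can be computed from the graph and Merlin's output alone.

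### 2.3 Treedepth Is Necessary

The converse applies to all features, whether or not they are related to Merlin's. We identify vertex sets with the subgraphs they induce.

**Theorem 2.4.** For all $\epsilon,\delta\in(0,\frac12]$ there is a constant $K$ with the following property. Let $C_1,\dots,C_k$ be disjoint connected sets in a graph $G$, and let $h=\sum_j\mathrm{td}(C_j)$. Then there is a balanced data space, with both classes pairwise on $G$, such that:

1. Some Arthur and some Merlin with features of size at most $k$ achieve $\epsilon_c,\epsilon_s\le\epsilon$ against every Morgana.
2. Every feature $z$ of size at most $h/K$ satisfies $\mathcal D_{-1}(z)\ge(1-\delta)\,\mathcal D_1(z)$.

In particular, this holds on every graph with $k=1$ and $h=\mathrm{td}(G)$.

The proof occupies Appendices B.2–B.7. By the second property, no feature of size at most $h/K$ raises the probability of class 1 above $(1+\delta)/2$. Every selector of that size therefore has average precision at most $(3+\delta)/4$. For $k=1$, Theorem 2.3 gives precision at least $1-2\epsilon$ on the same data with features of size $\mathrm{td}(G)$.

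## 3 Common Data Models

Call a size *sufficient* if Theorem 2.3 provides features of at most that size. Call it *necessary* if Theorem 2.4 rules out a constant fraction of it.

**Corollary 3.1.** For a Merlin with features of size at most $k\le d$, the following sizes are necessary and sufficient.

| Data | Graph | Size |
|---|---|---|
| Naive Bayes | edgeless | $\Theta(k)$ |
| Markov chains | path | $\Theta(k\log(2d/k))$ |
| Image models | square grid | $\Theta(\sqrt{kd})$ |
| Unrestricted | complete | $\Theta(d)$ |
| Markov data, $k$ fixed | any $G$ | $\Theta(\mathrm{td}(G))$ |

*Proof.* Only the path and the grid need an argument. On the path, eliminate midpoints. The first $\lceil\log_2k\rceil$ rounds use $O(k)$ vertices and leave intervals of depth $O(\log(2d/k))$. On the grid, eliminate middle rows and columns. The first $\lceil\log_4k\rceil$ rounds use $O(\sqrt{kd})$ vertices and leave rectangles of depth $O(\sqrt{d/k})$. This bounds the closure of any $k$ vertices.

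For necessity, apply Theorem 2.4 to $k$ equal intervals or $\lfloor\sqrt k\rfloor^2$ equal squares of maximal size. A path on $n$ vertices has treedepth $\lceil\log_2(n+1)\rceil$, and an $n\times n$ grid has treedepth at least $n$. ∎

## 4 Discussion and Limitations

Theorem 2.3 tells an auditor where a precise feature lies. Picking it out requires the class marginals on that region. For $k=1$ there are at most $\mathrm{td}(G)+1$ nested candidates. The dependency graph must also be known or assumed.

Overlapping supports are essential to the question. If two pairwise classes have disjoint supports, then every data point makes some potential of the other class vanish. It thus contains a feature of size at most two with precision 1.

The lower bound uses very large finite alphabets, and we have not optimised $K$. It leaves open whether binary data admit smaller explanations. It also concerns one of the two classes, and we do not know whether $3/4$ can be lowered to $1/2$ on every graph.

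## 5 Conclusion

On Markov data, the assumption of a small AFC can be exchanged for a larger feature. For a Merlin with features of bounded size, the size required is the treedepth of the dependency graph, up to a constant factor. It is logarithmic for sequences and polynomial for images.

# Supplementary Material

## A Conceptual Overview

This section gives the intuition for Theorem 2.4. Consider a complete binary tree of depth $h$. In class 1, a token walks from the root to a random leaf, and Merlin shows that leaf. In class $-1$, the token also splits with probability $\theta$ and stops with probability $\theta$ at each step. Every vertex is visited equally often in both classes, but for $\theta\gg1/h$ the second process almost always dies out. A feature of size $m$ can rule out a split at only about $m$ levels. It is therefore weak evidence for class 1 when $m\theta\ll1$.

A general graph need not contain a deep tree, because its treedepth may come from a few highly connected parts. We let such a part hold one node of the process in secret-shared form. A node that takes $\lambda$ vertices to inspect can split at a rate proportional to $\lambda$.

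The main difficulty is that the feature is chosen *after* the token's route is known. A few vertices near its endpoint must not reveal the splits at many levels at once. Lemma B.5 places the nodes so that this cannot happen.

## B Theoretical Details

For probability measures $\nu,\mu$ on the vertices of a graph, let $\rho_S(\nu,\mu)$ be the probability that independent samples $u\sim\nu$ and $v\sim\mu$ do *not* lie in a common component after $S$ is deleted. This includes the case that $u$ or $v$ belongs to $S$. The value can only decrease if it is computed in a supergraph. We write $\mu_C$ for $\mu$ conditioned on $C$.

### B.1 The Upper Bound

Fix an elimination forest of $G$ and distributions $P,Q$ that are Markov on $G$. For a closed feature $z$ with $P(z)>0$, put
$$m(z)=\min\{Q(z')/P(z') : z'\subseteq z\text{ closed}\}.$$
Put $m(z)=0$ if $P(z)=0$. The empty feature shows that $m\le1$.

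**Lemma B.1.** For every nonnegative function $g$ on closed features,
$$\mathbb E_{y\sim Q}\max_{z\subseteq y}g(z)\ \ge\ \mathbb E_{x\sim P}\max_{z\subseteq x}m(z)g(z).$$

*Proof.* We use induction on $|V|$, the empty graph being trivial.

If $G$ is disconnected, then $P=P_1\otimes P_2$, $Q=Q_1\otimes Q_2$ and $m(z_1,z_2)=m_1(z_1)m_2(z_2)$. For fixed $y_2$, apply the hypothesis to $z_1\mapsto\max_{z_2\subseteq y_2}g(z_1,z_2)$. Then, for fixed $x_1$, apply it to $z_2\mapsto\max_{z_1\subseteq x_1}m_1(z_1)g(z_1,z_2)$.

If $G$ is connected, every nonempty closed feature has the form $(a,z)$, where $a$ is the value at the root. It has $m(a,z)=0$ unless $P(a),Q(a)>0$. In that case the conditional laws $P^a,Q^a$ are Markov on the remaining graph, and their function $m^a$ satisfies $P(a)m(a,z)\le Q(a)m^a(z)$. Let $g_0=g(\varnothing)$ and $g^a(z)=(g(a,z)-g_0)_+$. Summing over these $a$ and using the hypothesis,
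$$\mathbb E_Q\max g\ \ge\ g_0+\sum_aQ(a)\,\mathbb E_{Q^a}\max g^a\ \ge\ g_0+\sum_aP(a)\,\mathbb E_{P^a}\max_z m(a,z)g^a(z).$$
The claim follows from $mg\le g_0+m\,(g-g_0)_+$. ∎

*Proof of Theorem 2.3.* Put $b=\alpha^{-1}\epsilon_s/(1-\epsilon_c)$. The definition of $\alpha$ gives $\mathcal D_{-l}(F_l^*)\le b$.

Fix $l$. Apply Lemma B.1 with $P=\mathcal D_l$, $Q=\mathcal D_{-l}$, and $g$ the indicator that a feature contains a member of $F_l$. Let $X=Q(M^\sharp(x))/P(M^\sharp(x))$ if $A(M(x))=l$, and $X=0$ otherwise. In the first case, the closure of $M(x)$ has $m=X$ and $g=1$. Hence $\mathbb E_PX\le Q(F_l^*)\le b$.

The function $f(t)=q_{-l}t/(q_l+q_{-l}t)$ is increasing and concave. Class $l$ therefore contributes at most
$$q_l\bigl(\epsilon_c+\mathbb E_Pf(X)\bigr)\le q_l\epsilon_c+q_lf(b)\le q_l\epsilon_c+\frac{q_{-l}\,b}{1+b/B}$$
to $1-\mathrm{Pr}(M^\sharp)$. Summing over $l$ proves the theorem. ∎

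### B.2 Cascades

A *cascade* on a connected graph $G$ is a finite rooted tree with the following data.

- Each leaf is placed at a vertex of $G$. There is a probability measure $\pi$ of full support on the leaves, or equivalently on the branches from the root.
- The children of each inner node $a$ form two nonempty *groups* $(a,0)$ and $(a,1)$. We write $\pi(a)$ and $\pi(a,i)$ for the mass of the branches through a node or group, and $p_{a,i}=\pi(a,i)/\pi(a)$.
- Each inner node has a probability measure $\nu_a$ on $V$ and a *rate* $\theta_a\in[0,p_{a,0}p_{a,1}]$.

Let $\mu_{a,i}$ be the law of the vertex at which a $\pi$-random branch through $(a,i)$ ends.

A cascade defines a random process, in which the root is active. An active inner node $a$ launches only group $i$ with probability $p_{a,i}-\theta_a$. With probability $\theta_a$ it *splits* and launches both groups. With probability $\theta_a$ it *stops* and launches neither. In the last two cases it plants a *flag*, recording $a$ and the case, at a vertex drawn from $\nu_a$. A launched group $(a,i)$ activates one member $b$, chosen with probability $\pi(b)/\pi(a,i)$. All choices are independent.

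Let $Q$ be the law of this process, and let $P$ be its law with all rates set to zero. Under both laws, node $b$ is active with probability $\pi(b)$. The *survival probability* $u$ is the $Q$-probability that some leaf is active.

For $S\subseteq V$ define
$$\xi_S(a,i)=\sum_{(b,j)}\frac{\pi(b,j)}{\pi(a,i)}\,\rho_S(\nu_b,\mu_{b,j}),\qquad L(S)=\max_{\gamma}\sum_{(a,i)\in\gamma}\frac{\theta_a}{p_{a,i}}\,\xi_S(a,1-i).$$
The first sum runs over $(a,i)$ and all groups below it, and the maximum runs over branches. We call $L(S)$ the *leakage*.

**Lemma B.2.**
(i) If the rates on a $\pi$-random branch sum to at least $R$ with probability at least $1-\beta$, then $u^2\le\beta+3/R$.
(ii) If all rates are multiplied by $\sigma\in[0,1]$, the new survival probability is at most $1-\sigma(1-u)$.

*Proof.* Let $u_a$ and $u_{a,i}$ be the survival probabilities from an active node and from a launched group. Then
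$$u_a=p_{a,0}u_{a,0}+p_{a,1}u_{a,1}-\theta_au_{a,0}u_{a,1}.$$
Telescoping gives
$$1-u=\sum_a\pi(a)\theta_au_{a,0}u_{a,1}.\tag{1}$$
The recursion is increasing in each $u_{a,i}$ and decreasing in $\theta_a$. Lowering the rates thus raises every $u_{a,i}$, and (1) gives (ii).

By Jensen's inequality, the $\pi$-average of $u_b^2$ over the children $b$ of $a$ is at least
$$\sum_ip_{a,i}u_{a,i}^2\ \ge\ u_a^2+p_{a,0}p_{a,1}(u_{a,0}-u_{a,1})^2.$$
So $u_a^2$ is a submartingale along a random branch, and $\sum_a\pi(a)\theta_a(u_{a,0}-u_{a,1})^2\le1$. Adding (1) and using $(x-y)^2+xy\ge\frac34\max(x,y)^2$ gives $\sum_a\pi(a)\theta_au_a^2\le3$.

For $t\in[0,R)$, stop the branch at the first node where the accumulated rate exceeds $t$, or at its leaf if there is none. The stopped submartingale has mean at least $u^2$, and the leaves contribute at most $\beta$. Each inner node $a$ of a branch is the stopping point for a set of $t$ of length at most $\theta_a$. Integrating over $t$ gives $R(u^2-\beta)\le3$. ∎

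### B.3 From Cascades to Markov Data

**Lemma B.3.** For every cascade there are pairwise distributions $\tilde P,\tilde Q$ on $G$ and a decoding map that sends them to $P,Q$, with two properties. The value $x_v$ determines the flags and active leaves at $v$. For every feature $z$ on a set $S$,
$$\tilde Q(z)\ge(1-4L(S))\,\tilde P(z).$$

*Proof.* We encode the process in a pairwise model, identify what $x_S$ reveals, and compare $P$ and $Q$ on that information.

**Agents and bits.** The *agents* are the nodes of the cascade and the vertices of $G$. For a leaf or vertex agent $a$, let $\nu_a$ be the point mass at its position. An outcome is described by bits, each shared by two agents. A non-root node shares its activity bit with its parent. An inner node shares two flag bits with each vertex, one for each kind of flag.

Each agent has a set of permitted patterns for its bits. For an inner node these are: inactive with all bits zero (except at the root), or active with one of the three kinds of move. For leaves and vertices, all patterns are permitted. Let $\Omega$ be the set of bit strings permitted by all agents.

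Let $y_a$ be the indicator vector, over $\mathbb F_2$, of the pattern of $a$ among its permitted patterns. Then $\Omega$ corresponds to the solutions of the equations $\sum_ry_{a,r}=1$ and $y_{a,r}y_{a,r'}=0$ for $r\neq r'$, together with one linear equation per bit, which says that its two agents agree.

**Encoding.** Let $\mathcal B_a$ be the family of connected sets $U$ with $\nu_a(U)>\frac12$. Any two of its members intersect. Write $y_a=\sum_{U\in\mathcal B_a}s_{a,U}$, and store the *share* $s_{a,U}$ at every vertex of $U$.

Substitute these sums into the equations and expand. Each monomial involves at most two shares, both of one agent, so we can assign it to a vertex that stores them. The system becomes a vector equation $\sum_v\phi_v=0$, where $\phi_v$ depends only on the shares at $v$.

Give each edge $e$ a vector $f_e$, stored at both ends, and require $\sum_{e\ni v}f_e=\phi_v$ at every vertex. Since $G$ is connected, such an $f$ exists exactly when $\sum_v\phi_v=0$, and the number of choices is then constant.

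Let $x_v$ list everything stored at $v$. Call $x$ *valid* if the vertex equations hold and adjacent copies agree. Every valid $x$ decodes to some $\omega(x)\in\Omega$, and all fibres have the same size. Define $\tilde P$ and $\tilde Q$ by drawing $\omega$ from $P$ or $Q$ and then a uniform point of its fibre. An agent with a point mass at $v$ has all its shares at $v$. So $x_v$ determines the flags and active leaves there.

**Factorisation.** Validity is a product of vertex and edge indicators. It remains to write $Q(\omega)$ as a product of vertex terms. Let $w(b)>0$ be the probability that $b$ is activated and no ancestor splits. An active inner node $a$ contributes to $Q(\omega)$ the factor
$$w(a)^{-1}\prod_{b\text{ active child of }a}w(b),$$
multiplied by a correction if it plants a flag at $v$. The correction is $\theta_a\nu_a(v)w(a)$ for a stop, and
$$\frac{\theta_a\nu_a(v)}{w(a)(p_{a,0}-\theta_a)(p_{a,1}-\theta_a)}$$
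for a split. The main factors telescope to the product of $w$ over the active leaves. Every remaining term is a function of one $x_v$, so $\tilde Q$ is pairwise. The case of zero rates covers $\tilde P$.

**What $S$ sees.** The *home* $H_a$ of an agent is the component of $G-S$ with $\nu_a$-mass above $\frac12$, or $\varnothing$ if there is none. A bit is *hidden* if its two agents have the same nonempty home. Otherwise it is *exposed*. We claim that the law of $x_S$ given $\omega$ depends only on the exposed bits.

Let $\omega,\omega'\in\Omega$ agree on these bits. All hidden bits of an agent belong to one home, so we can pass from $\omega$ to $\omega'$ within $\Omega$ one home at a time. Suppose then that only agents with home $H$ change. Since $H\in\mathcal B_a$ for these agents, we can add $y'_a-y_a$ to $s_{a,H}$. This changes $\phi_v$ only for $v\in H$, and the changes sum to zero. There is a unique way to repair $f$ on a fixed spanning tree of $H$. We obtain a bijection between the two fibres that preserves $x_S$, which proves the claim.

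It now suffices to show $Q(\mathcal E)\ge(1-4L(S))P(\mathcal E)$ for every event $\mathcal E$ that prescribes the exposed bits.

**Comparison.** Assume $P(\mathcal E)>0$. Then the prescribed ones are activity bits on a single branch. Let $g_a=\nu_a(H_a)$, which is the probability that a flag of $a$ is hidden. Let $n_{a,i}$ be the probability that a launch of $(a,i)$ sets no exposed bit to one.

Let $Q_a$ be the probability that an active $a$ and its descendants generate their exposed bits as prescribed. Define $Q_{a,i}$ likewise for a launched group. If a one is prescribed in or below group $(a,i)$, then
$$Q_a=(p_{a,i}-\theta_a+\theta_ag_an_{a,1-i})\,Q_{a,i}.$$
If no one is prescribed below $a$, then $Q_{a,i}=n_{a,i}$ and
$$Q_a=\sum_i(p_{a,i}-\theta_a)n_{a,i}+\theta_ag_a(1+n_{a,0}n_{a,1})\ \ge\ \sum_i(p_{a,i}-\theta_a+\theta_ag_an_{a,1-i})\,Q_{a,i}.$$
Moreover, $Q_{a,i}$ is the sum of $Q_b\,\pi(b)/\pi(a,i)$ over the members $b$ whose choice is compatible with $\mathcal E$. Unrolling the recursion gives
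$$Q(\mathcal E)\ge\sum_{\gamma\in\mathcal E}\pi(\gamma)\prod_{(a,i)\in\gamma}\Bigl(1-\frac{\theta_a}{p_{a,i}}(1-g_an_{a,1-i})\Bigr).$$
It remains to prove $1-g_an_{a,i}\le4\xi_S(a,i)$.

A vertex outside $H_b$ is connected in $G-S$ to at most half of $\nu_b$. Also, some component has $\nu_b$-mass at least $1-\rho_S(\nu_b,\mu_{b,j})$. Hence
$$\mu_{b,j}(V\setminus H_b)\le2\rho_S(\nu_b,\mu_{b,j}),\qquad 1-g_b\le2\rho_S(\nu_b,\mu_{b,j}).\tag{2}$$

Launch $(a,i)$. Take a union bound over the topmost nodes in or below this group whose activity bit is exposed. The probability of activating one of them is at most the probability that a $\pi$-random branch through $(a,i)$ contains one. Such a branch must end outside $H_b$ for one of its inner nodes $b$ from $a$ downwards. By (2), this has probability at most $2\xi_S(a,i)$.

By (2) again, the expected number of exposed flags below $a$, plus $1-g_a$, is at most $2\xi_S(a,i)$. Adding the two bounds completes the proof. ∎

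### B.4 A Measure of Large Average Depth

**Lemma B.4.** Every connected graph $G$ has a probability measure $\mu$ under which every elimination tree has average depth at least $\mathrm{td}(G)/384$.

*Proof.* For connected $C$, let $r(C)=\max_\mu\min_T\mathbb E_{v\sim\mu}\mathrm{depth}_T(v)$. By the minimax theorem, there is a random elimination tree $T$ of $C$ in which every vertex has expected depth at most $r(C)$.

For connected $U\subseteq C$, always eliminating the vertex that is topmost in $T$ gives an elimination tree of $U$. Its ancestor relations also hold in $T$. Averaging over the optimal measure on $U$ gives
$$r(C)\ge r(U)+\min_{v\in U}\mathbb E\,|\{T\text{-ancestors of }v\}\setminus U|.\tag{3}$$

Let $t(C)$ be the largest $t$ such that $C$ contains two disjoint connected sets of treedepth at least $t$, with $t(C)=0$ for a single vertex. Put $w(C)=\mathrm{td}(C)-t(C)\ge0$. We prove by induction that
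$$384\,r(C)\ge\mathrm{td}(C)+w(C).$$
This is clear for a single vertex. Otherwise write $h,t,w$ for the parameters of $C$.

If $w\le16$, the root of $T$ avoids one of the two sets with probability at least $\frac12$. Then (3) gives $384\,r(C)\ge h-w+192\ge h+w$.

Now let $w>16$ and $s=\lceil w/16\rceil-1$, so that $16s<w\le32s$. Call a connected set *deep* if its treedepth exceeds $t$. Any two deep sets intersect. For $|S|<w$, some component $C_S$ of $C-S$ has treedepth at least $h-|S|>t$, and it contains every deep set that avoids $S$.

Let $W$ be a smallest set that meets all deep sets. Then $|W|\ge w$. The set $(W\cap C_S)\cup S$ also meets all deep sets, so $|W\setminus C_S|\le|S|$.

Follow $T$ from its root for $s$ steps, always entering the deep component, and let $Y$ be the set of the $s$ eliminated vertices. They are ancestors of every vertex of $C_Y$. Define
$$p(v)=\mathbb P[v\in C_Y],\qquad p^+(v)=\mathbb P[v\in C_Y\cup Y].$$
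Since $\sum_v(p^+(v)-p(v))=s$, there is $\tau\in[\frac34,\frac78]$ for which $S=\{v:p(v)<\tau\le p^+(v)\}$ has at most $8s$ elements.

We have $\sum_{v\in W}(1-p(v))\le s$, so at most $8s$ vertices of $W$ have $p<\tau$. At most $8s$ lie outside $C_S$. Hence some vertex of $C_S$ has $p\ge\tau$. Adjacent vertices satisfy $p(u)\le p^+(v)$, so $p\ge\tau\ge\frac34$ on all of $C_S$.

If $\mathrm{td}(C_S)+w(C_S)>h+w$, we are done by induction and (3). Otherwise $t(C_S)\ge2(h-8s)-h-w\ge h-2w$. Being deep, $C_S$ has at least two vertices, so it contains two disjoint connected sets of treedepth at least $h-2w$. One of them, $U$, has $\mathbb E|Y\cap U|\le s/2$. The minimum in (3) is then at least $\frac34s-\frac12s\ge w/128$. Thus $384\,r(C)\ge h-2w+3w$. ∎

### B.5 Splitting One Region

A connected set $C$ with $\mu(C)>0$ is *$\lambda$-linked* if $\rho_S(\mu_C,\mu_C)\le|S|/\lambda$ for all $S\subseteq C$, where $\rho_S$ is computed inside $C$. Let $\lambda(C)\ge1$ be the largest such $\lambda$.

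**Trimming.** *For a graph of total mass at most 1 and any $\lambda>0$, one can delete a set $X$ with $|X|\le\lambda$ so that every remaining component $D$ of positive mass is $\lambda\mu(D)^2$-linked.* Indeed, let $X$ minimise $|X|+\lambda\sum_D\mu(D)^2$, and compare it with $\varnothing$ and with $X\cup S$.

The *pieces* of a set $Z\subseteq C$ are the components of $C-Z$ and the single vertices of $Z$.

**Lemma B.5.** For every $\eta\in(0,1)$ there are $N$ and $K_0$ with the following property. Let $C$ be $\lambda$-linked with $\mu(C)=1$, and let every vertex have mass below $1/N$. Suppose that some $X$ with $|X|\le16\lambda$ leaves only components of mass at most $\frac12$. Then there are

- a nonempty $Z$ with $|Z|\le17\lambda$, all of whose pieces have mass at most $\frac78$,
- disjoint unions of pieces $J_0,J_1$, each of mass at least $1/N$,
- and a probability measure $\nu$ on $C$,

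such that the following holds with $p_i=\mu(J_i)/\mu(J_0\cup J_1)$. For all $S\subseteq C$, both $i$, and every piece $D\subseteq J_i$,
$$\rho_S(\nu,\mu_{J_i})\le\frac{K_0|S|}\lambda,\qquad \rho_S(\nu,\mu_{J_{1-i}})\le\eta p_i+\frac{K_0|S\setminus D|}\lambda.\tag{4}$$

The second inequality lets the feature contain the token's entire piece at almost no cost.

*Proof.* **A cut with a flow across it.** Group the pieces of $X$ greedily into two sets $U_0,U_1$, each of mass at least $\frac14$. Give each vertex capacity 1. Join a source to each $v\in U_0$, and each $v\in U_1$ to a sink, by an arc of capacity $128\lambda\mu(v)$.

A minimum cut consists of a vertex set $Y$ and the arcs at some vertex set $O$. Since $X$ is a cut, $|Y|\le16\lambda$ and $\mu(O)\le\frac18$. The set $Y$ separates $U_0\setminus O$ from $U_1\setminus O$, and both have mass at least $\frac18$. Hence all components of $C-Y$ have mass at most $\frac78$, and linkedness gives $|Y|\ge\lambda/32$.

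Decompose a maximum flow into paths. Each crosses the cut exactly once, and those through $Y$ have total value $|Y|$. Normalising them gives a random path $\Gamma$ from $U_0\setminus O$ to $U_1\setminus O$ with exactly one vertex $y\in Y$. For every vertex $v$,
$$\mathbb P[v\in\Gamma]\le32/\lambda,\qquad\mathbb P[v\text{ is an endpoint of }\Gamma]\le2^{12}\mu(v).\tag{5}$$

Trim $C-Y$ with parameter $\lambda/128$, obtaining $X'$, and put $Z=Y\cup X'$. Set
$$\zeta=2^{-19}\eta,\qquad n=\lceil(200/\zeta)^2\rceil,\qquad N=2^{17}n.$$
Call a piece of $Z$ *light* if its mass is below $1/N$, and *heavy* otherwise.

**Case 1: the light pieces have total mass at most $2^{-14}$.** By (5), with probability at least $\frac12$ the path $\Gamma$ avoids $X'$ and both its endpoints lie in heavy pieces. The two parts of $\Gamma-y$ then lie in two heavy pieces, which are distinct because $Y$ separates the endpoints. Some ordered pair $(J_0,J_1)$ of heavy pieces occurs in this way with probability at least $1/(2N^2)$. Condition on this event, and let $\nu$ be the law of $y$.

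Let $u$ be the endpoint in $J_i$, and let $v\sim\mu_{J_i}$ be independent. Then $y$ and $v$ are connected in $C-S$ unless $S\setminus J_{1-i}$ meets $\Gamma$, or $u$ and $v$ are not connected in $J_i-S$. The first event has probability at most $64N^2|S\setminus J_{1-i}|/\lambda$.

The law of $u$ is at most $2^{13}N^2\mu_{J_i}$, and $J_i$ is $\lambda/(128N^2)$-linked. So the second event has probability at most $2^{20}N^4|S\cap J_i|/\lambda$. Together,
$$\rho_S(\nu,\mu_{J_i})\le2^{21}N^4\,|S\setminus J_{1-i}|/\lambda,$$
which gives both parts of (4) with $K_0=2^{21}N^4$.

**Case 2: the light pieces have total mass above $2^{-14}$.** Call a light piece $D$ *harmful* if $\rho_{D\cup S}(\mu,\mu)>\zeta$ for some $S$ with $|S|\le\lambda/n^2$. We claim that fewer than $n$ pieces are harmful.

Suppose that $D_1,\dots,D_n$ are harmful, and let $S$ be the union of their witnesses. Then $|S|\le\lambda/n$, and so $\mu(S)\le1/n$. Let $g_j$ vanish on $D_j\cup S$ and equal a uniform random sign on each component of $C-(D_j\cup S)$, with all signs independent. Put $g=\sum_jg_j$.

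Along an edge of $C-S$, the function $g_j$ changes only if exactly one end lies in $D_j$, and then it changes by 1. So $g$ changes by at most 2, and only on edges with an end in $Z$. For each real $t$, the set $S\cup\{z\in Z:|g(z)-t|\le2\}$ therefore separates $\{g<t\}$ from $\{g>t\}$. Apply linkedness and integrate over $t\in[-n,n]$. For every choice of signs,
$$\mathbb E_{u,v\sim\mu}|g(u)-g(v)|\le\frac{2n|S|+4|Z|}{\lambda}\le70.$$

For fixed $u,v$, the variables $\Delta_j=g_j(u)-g_j(v)$ are independent and symmetric. Khintchine's inequality (Szarek, 1976) and the Cauchy–Schwarz inequality give
$$\mathbb E\Bigl|\sum_j\Delta_j\Bigr|\ge\mathbb E\Bigl(\tfrac12\sum_j\Delta_j^2\Bigr)^{1/2}\ge\frac1{\sqrt{2n}}\sum_j\mathbb E|\Delta_j|.$$
We have $\mathbb E|\Delta_j|=1$ whenever $u\notin D_j\cup S$ and $v$ lies outside the component of $u$ in $C-(D_j\cup S)$. For random $u,v$, this has probability at least $\zeta-1/N-1/n\ge\zeta/2$. Thus $\zeta\sqrt{n/8}\le70$, contrary to the choice of $n$. The claim follows.

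The harmful pieces thus have total mass at most $n/N=2^{-17}$. From the other light pieces, greedily form $J_0$ and $J_1$ with masses in $[2^{-17},2^{-16}]$, so that $p_i\ge\frac13$. Take $\nu=\mu$. Then $\rho_S(\mu,\mu_{J_i})\le2^{17}\rho_S(\mu,\mu)$, which gives the first part of (4).

If $|S\setminus D|\le\lambda/n^2$, the left side of the second part is at most $2^{17}\zeta\le\eta p_i$. Otherwise that inequality is trivial, since $K_0\ge n^2$. ∎

### B.6 Cascades on Every Graph

**Lemma B.6.** For all $\epsilon,\delta\in(0,1)$ there is $K_1$ such that every connected graph of treedepth $h$ carries a cascade with survival probability at most $\epsilon$ and
$$L(S)\le\delta+K_1|S|/h\qquad\text{for all }S.$$

*Proof.* Put $\beta=\epsilon^2/2$, $R=\lceil6/\epsilon^2\rceil$ and $\eta=\delta/R$. Take $N,K_0$ from Lemma B.5 and $\mu$ from Lemma B.4. By Lemma B.2, the survival bound holds once the rates sum to $R$ on a $1-\beta$ fraction of the branches. Constants below depend only on $\epsilon$ and $\delta$.

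**One highly linked set.** Let $C$ be connected with positive mass. Take a complete binary tree with $4R$ levels of inner nodes, and set $p_{a,i}=\frac12$, $\theta_a=\frac14$ and $\nu_a=\mu_C$. Let each group of the last level consist of leaves distributed as $\mu_C$. Every branch has total rate $R$. Also $\xi_S\le4R|S|/\lambda(C)$, so $L(S)\le8R^2|S|/\lambda(C)$.

We may therefore assume $\lambda(C)\le c_0h$ for all such $C$, where $c_0>0$ is a constant as small as we wish. In particular, $h\ge1/c_0$.

**Regions.** The set $V$ is a *region*. For each region $C$ we choose a nonempty $Z_C\subseteq C$, and the components of $C-Z_C$ with positive mass are again regions. Put $\mathrm{val}(C)=\lambda(C)\mu(C)$. There are three types.

1. Some vertex $v$ has $\mu_C(v)\ge1/N$. Take $Z_C=\{v\}$. Then $\lambda(C)\le N$ and $\mu(C)\le N\mu(v)$, so these regions have total value at most $N^2$.

Otherwise, trim $(C,\mu_C)$ with parameter $16\lambda(C)$, obtaining $X$.

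2. Some component $D$ of $C-X$ has $\mu_C(D)>\frac12$. Take $Z_C=X$. Then $\lambda(D)>4\lambda(C)$, so $X\ne\varnothing$ and $\mathrm{val}(D)>2\,\mathrm{val}(C)$. The map $C\mapsto D$ is injective, so these regions carry at most half of the total value.
3. No such component exists. Apply Lemma B.5 to $(C,\mu_C)$ to obtain $Z_C$, $J_0(C)$, $J_1(C)$ and $\nu_C$. Put $J(C)=J_0(C)\cup J_1(C)$.

Eliminating the sets $Z_C$ from the top down gives average depth at most $\sum_C|Z_C|\mu(C)\le17\sum_C\mathrm{val}(C)$. By Lemma B.4, the regions of type 3 have total value at least $h/(34\cdot384)-N^2$. For small $c_0$, this is at least $2^{-14}h$.

Along a chain of type 3 regions, each mass is at most $\frac78$ of the previous one. For every type 3 region $C$ and every vertex $v$ we thus have
$$\sum_{\substack{C'\subsetneq C\text{ of type 3}\\ v\in C'}}\sqrt{\mu(C')/\mu(C)}\le\sum_{j\ge1}(7/8)^{j/2}\le15.\tag{6}$$

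**Discarding weak regions.** *Keep* a type 3 region $C$ if it maximises $\lambda/\sqrt\mu$ among the type 3 regions that contain it. Charge each other type 3 region $C'$ to a region $C\supsetneq C'$ that attains this maximum. Then $C$ is kept, and
$$\mathrm{val}(C')\le\lambda(C)\mu(C')\sqrt{\mu(C')/\mu(C)}.$$
By (6), the charge on $C$ is at most $15\,\mathrm{val}(C)$. So the kept regions have total value at least $2^{-18}h$.

**Choosing the root.** Let $W(v)$ be the sum of $\lambda(C)$ over the kept $C$ with $v\in J(C)$. Then $\mathbb E_\mu W\ge2^{-17}h/N$. Put $s=\beta\,\mathbb E_\mu W$. There is $t\ge0$ with
$$\mu[W>t+s]\ge(1-\beta)\,\mu[W>t]>0,$$
since otherwise $\mathbb E_\mu W\le s\sum_{j\ge0}\mu[W>js]<s/\beta$.

A region strictly inside a kept region $C$ lies in one piece of $Z_C$. It is therefore contained in $J_0(C)$, contained in $J_1(C)$, or disjoint from both. Hence the sets $J(C)$ of the kept regions form a forest under inclusion.

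Let $t_C$ be the sum of $\lambda$ over the proper ancestors of $C$ in this forest, and let $I_C=[t_C,t_C+\lambda(C))$. The intervals $I_C$ with $v\in J(C)$ partition $[0,W(v))$. So $\{W>t\}$ is the disjoint union of the sets $J(C)$ with $t\in I_C$. One of them, $J(C_0)$, satisfies $\mu_{J(C_0)}[W>t+s]\ge1-\beta$.

**The cascade.** The inner nodes are $C_0$ and its descendants in the forest. The leaves are the vertices of $J(C_0)$ with positive mass, and $\pi=\mu_{J(C_0)}$. The branches through group $(C,i)$ are those that end in $J_i(C)$. Node $C$ has the measure $\nu_C$ and the rate
$$\theta_C=\frac Rs\cdot\mathrm{length}\bigl(I_C\cap[t,t+s)\bigr)\le\frac{R\lambda(C)}s.$$
For small $c_0$, this is at most $1/(2N)\le p_{C,0}p_{C,1}$. The total rate is at most $R$ on every branch, and it equals $R$ on at least a $1-\beta$ fraction of them.

**Leakage.** Fix a branch ending at $v$ and a group $(C,i)$ on it. Let $D$ be the piece of $Z_C$ that contains $v$, and put $S_C=S\cap(C\setminus D)$. By (4),
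$$\xi_S(C,1-i)\le\eta p_{C,i}+\frac{K_0|S_C|}{\lambda(C)}+N\sum_{C'}\frac{\mu(C')}{\mu(C)}\cdot\frac{K_0|S\cap C'|}{\lambda(C')},$$
where $C'$ runs over the kept regions inside $J_{1-i}(C)\subseteq C\setminus D$. Since $C'$ is kept, $\lambda(C')\ge\lambda(C)\sqrt{\mu(C')/\mu(C)}$. Applying (6) to each vertex of $S_C$ gives
$$\xi_S(C,1-i)\le\eta p_{C,i}+16NK_0|S_C|/\lambda(C).$$

The next region on the branch lies inside $D$, so the sets $S_C$ along the branch are disjoint. Using $p_{C,i}\ge1/N$, we obtain
$$L(S)\le\eta R+16N^2K_0R\,|S|/s.$$
This proves the lemma, because $\eta R=\delta$ and $s\ge2^{-17}\beta h/N$. ∎

### B.7 Proof of Theorem 2.4

Put $\Lambda=2\ln(1/\epsilon)$, $\delta'=\delta/(8\Lambda)$ and $h_j=\mathrm{td}(C_j)$. On each $C_j$, take the cascade of Lemma B.6 for $(\epsilon,\delta')$ and multiply its rates by $\sigma_j=\min(1,\Lambda h_j/h)$. Let $\tilde P_j,\tilde Q_j$ be the distributions from Lemma B.3. Define $\mathcal D_1=\bigotimes_j\tilde P_j$ and $\mathcal D_{-1}=\bigotimes_j\tilde Q_j$, with constant values at all other vertices. Both are pairwise on $G$.

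Under $\mathcal D_{-1}$, all $k$ cascades survive with probability at most $\epsilon$. This is immediate if some $\sigma_j=1$. Otherwise Lemma B.2(ii) bounds the probability by $\prod_j(1-\sigma_j/2)\le e^{-\Lambda/2}=\epsilon$.

Arthur answers $-1$ if he sees a flag. Otherwise he answers $1$ if he sees an active leaf of every cascade, and abstains if he does not. Merlin shows a flag if there is one, and otherwise the $k$ active leaves.

In class 1 there are no flags, so Merlin always succeeds and Morgana never does. In class $-1$, some cascade dies out with probability at least $1-\epsilon$. It then leaves a flag for Merlin, and no feature makes Arthur answer 1. This proves the first property.

For a feature $z$ on a set $S$, Lemmas B.3 and B.6 give
$$\mathcal D_{-1}(z)\ge\Bigl(1-4\sum_j\sigma_j\Bigl(\delta'+\frac{K_1|S\cap C_j|}{h_j}\Bigr)\Bigr)\mathcal D_1(z)\ge\Bigl(1-\frac\delta2-\frac{4\Lambda K_1|S|}{h}\Bigr)\mathcal D_1(z).$$
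The second property follows with $K=8\Lambda K_1/\delta$. For the final statement, take $C_1$ to be a component of $G$ of maximum treedepth. ∎
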